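# Combining Three Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massa and Lauritzen introduced the lower, upper and super Markov combinations of statistical models, and observed that a combination of Gaussian graphical models need not be graphical. This paper determines how far from graphical its marginals can be. A family of centred regular Gaussian distributions can be obtained from graphical models by finitely many combinations and marginalizations if and only if it is semialgebraic over the rationals, is invariant under non-zero rescaling of each variable, and contains the distributions with independent components. Every such family is exactly a marginal of the lower Markov combination of three graphical models on a larger set of variables. The number three is optimal: in a combination of two models each correlation is either identically zero or unrestricted, whereas three models can confine it to $\{0,\pm1/2\}$. If the number of combinations is not limited, a fixed number of auxiliary variables suffices for all these families.

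*2020 Mathematics Subject Classification.* Primary 62H22; Secondary 62R01, 14P10.

*Key words and phrases.* conditional independence; hidden variables; lower Markov combination; non-graphical combination; semialgebraic family; structural meta-analysis; universality.

## 1. Introduction

Suppose that several laboratories study overlapping sets of variables and that each reports its findings as an undirected graph. The reports are qualitative. They declare certain conditional independences and say nothing about the strength, or even the presence, of the remaining associations. An analyst who accepts all the reports obtains a joint family of distributions, and may ask what it implies for a few variables of interest. One might hope that the implications are of a limited number of types, which could be catalogued and read off the graphs.

Massa and Lauritzen [13] gave a framework for this question, extending the meta-Markov combination of Dawid and Lauritzen [5]. They showed that their three combinations of two Gaussian graphical models coincide, and are graphical, when the graphs agree on the common variables and are collapsible onto them. They also exhibited non-graphical combinations, and pointed to tetrad, pentad and inequality constraints as features that a general description must accommodate. Gaussian combinations were studied algebraically in [14], discrete ones in [12], and a Bayesian extension was developed in [8]. Marginals of Gaussian conditional independence models are known to be semialgebraic [6], and their inequality constraints have been found in special cases, for example in [7].

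The closest work in method is that of Boege [2, 3]. Following the ideas behind Mnëv's universality theorem [15], he uses von Staudt constructions to encode polynomial systems by Gaussian conditional independence *and dependence* statements. The dependence statements exclude degenerate solutions, and they are not available when graphical models are combined. Boege, Kahle, Kretschmer and Röttger [4] study the geometry of models with prescribed zeros in both the covariance matrix and its inverse. Outside the Gaussian setting, Li [11] shows that the conditional independences implied by two Bayesian network structures are undecidable.

Here we determine the marginal families themselves, for centred regular Gaussian distributions. Three conditions are evidently necessary: the family must be semialgebraic over the rationals, be invariant under rescaling, and contain the independence model. We prove that they are sufficient, and that the lower Markov combination of three graphs already produces every such family (Theorem 5.1). The representation is an equality of sets. No closure is taken, no component is selected and no faithfulness assumption is made. The main step is to arrange that any non-zero correlation among the variables of interest rules out the degenerate solutions.

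Two models behave quite differently, since all bivariate marginals of their combinations are graphical (Theorem 4.1). We also show that the auxiliary variables of the construction can be exchanged for repeated combination, so that a bounded number of them is enough (Theorem 6.1). The results concern the expressive power of the operations. The graphs we construct are large, and inference is not considered.

Section 2 illustrates the problem. Section 3 recalls the combinations and derives the necessary conditions. Sections 4 and 5 treat two and three models, and Section 6 treats repeated combination on few variables. Section 7 lists some open questions.

## 2. Motivating examples

All distributions are Gaussian with mean zero and positive definite covariance matrix $\Sigma$, and we identify a distribution with $\Sigma$ or with its density. The saturated family over a finite set $V$ is denoted by $\mathcal P(V)$. We write $\rho_{ab}$ for the correlation of $Y_a$ and $Y_b$.

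**Definition 2.1.** For an undirected graph $G$ on $V$, let $S^+(G)$ be the set of positive definite matrices that vanish at all pairs of distinct non-adjacent vertices. The Gaussian graphical model of $G$ is $\mathcal N(G)=\{\Sigma\in\mathcal P(V):\Sigma^{-1}\in S^+(G)\}$.

Its members satisfy the global Markov property [10]. In particular,

$$\rho_{ab}=\rho_{ac}\,\rho_{cb}\quad\text{if the vertex $c$ separates $a$ from $b$.}\tag{2.1}$$

In the following examples one study involves all the variables. Combining the studies then means keeping those members of its model whose marginals belong to the other models.

**Example 2.1.** [Two studies] One study reports the path $2-1-3$, and another reports that $Y_2$ and $Y_3$ are independent. Together they give $\rho_{23}=\rho_{12}\rho_{13}=0$, which is not a graphical model [13, Example 5.7]. Nevertheless, each correlation on its own is either identically zero or free to take any value in $(-1,1)$. Section 4 shows that this always happens with two studies. □

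**Example 2.2.** [Three studies] The first study reports that $Y_1$ and $Y_2$ are independent, the second reports the cycle $1-3-2-4-1$, and the third reports that $Y_3$ and $Y_4$ are independent. After rescaling, we have $Y_r=\lambda_{r1}Y_1+\lambda_{r2}Y_2+\varepsilon_r$ for $r=3,4$, where $Y_1,Y_2,\varepsilon_3,\varepsilon_4$ are independent standard normal variables. The remaining constraints are

$$\lambda_{31}\lambda_{32}+\lambda_{41}\lambda_{42}=0,\qquad \lambda_{31}\lambda_{41}+\lambda_{32}\lambda_{42}=0.$$

If both coefficients of $Y_3$ are non-zero, then so are both coefficients of $Y_4$, and $\lambda_{31}^2=\lambda_{42}^2$. Thus independence statements can pass dependence from one place to another, and can then enforce numerical relations. Section 5 builds on these two effects. □

**Example 2.3.** [A prescribed correlation] Consider the bivariate family with $\rho_{12}\in\{0,\pm1/2\}$. It contains no weakly dependent distribution, although every parameter attached to an edge of a graphical model may be arbitrarily small. We shall see that it is nevertheless the exact marginal of a combination of three graphical models. □

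## 3. Eligible families

For a family $\mathcal F$ over $A$ and a subset $D\subseteq A$, let $\mathcal F^{\downarrow D}=\{\Sigma_D:\Sigma\in\mathcal F\}$. Given densities $f$ over $A$, $g$ over $B$ and $m$ over $C=A\cap B$, put

$$\langle f,m,g\rangle=f_{A|C}\cdot m\cdot g_{B|C}.$$

Since all our densities are positive, the combinations of [13, Definitions 4.4 and 4.5, Proposition 4.14] take the following form.

**Definition 3.1.** Let $\mathcal F$ and $\mathcal G$ be families over $A$ and $B$. Their Markov combinations consist of the distributions $\langle f,m,g\rangle$ with $f\in\mathcal F$ and $g\in\mathcal G$, where

- $m=f_C=g_C$ for the *lower* combination $\mathcal F\,\underline\star\,\mathcal G$;
- $m\in\{f_C,g_C\}$ for the *upper* combination $\mathcal F\,\overline\star\,\mathcal G$;
- $m\in\mathcal F^{\downarrow C}\cup\mathcal G^{\downarrow C}$ for the *super* combination $\mathcal F\otimes\mathcal G$.

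All three operations are commutative, and

$$\mathcal F\,\underline\star\,\mathcal G=\{\Sigma\in\mathcal F:\Sigma_B\in\mathcal G\}\quad\text{if }B\subseteq A.\tag{3.1}$$

A set is *semialgebraic over* $\mathbb Q$ if it is a finite Boolean combination of sets $\{p=0\}$ and $\{p>0\}$, where the polynomials $p$ have integer coefficients. By the Tarski–Seidenberg theorem [1], coordinate projections of such sets are of the same kind.

**Definition 3.2.** A family $\mathcal S\subseteq\mathcal P(D)$ is *eligible* if

- (E1) it is semialgebraic over $\mathbb Q$ as a subset of $\mathbb R^{D\times D}$;
- (E2) $\Delta\Sigma\Delta\in\mathcal S$ for every $\Sigma\in\mathcal S$ and every invertible diagonal matrix $\Delta$;
- (E3) it contains the identity matrix.

Condition (E2) includes changes of sign. By (E2) and (E3), an eligible family contains all positive diagonal matrices.

**Proposition 3.1.** *Gaussian graphical models are eligible. Marginals of eligible families are eligible, and so are their lower, upper and super Markov combinations.*

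*Proof.* The first statement is clear, and the second follows from the Tarski–Seidenberg theorem. The concentration matrix of $\langle f,m,g\rangle$ is the sum of those of $f$, $g$ and $m$, minus those of $f_C$ and $g_C$, all padded with zeros. Hence $(f,m,g)\mapsto\langle f,m,g\rangle$ is a rational map with rational coefficients. It commutes with rescaling and sends identity matrices to the identity matrix. The conditions on $m$ in Definition 3.1 are semialgebraic over $\mathbb Q$, are preserved by rescaling, and hold for identity matrices. The last statement follows. □

We need a normal form for (E1). A *term* is an expression built from variables and the constant $1$ by subtraction, multiplication and the unary operation of squaring. Sums, and hence all integer polynomials, can be written as terms.

**Proposition 3.2.** *Every set that is semialgebraic over $\mathbb Q$ has the form*

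$$\{x:E(x,y)=0\text{ for some real vector }y\},\tag{3.2}$$

*where $E$ is a term in which each component of $y$ occurs only once.*

*Proof.* By trichotomy, the set is built from sets $\{p=0\}$ and $\{p>0\}$ by unions and intersections alone. Use the term $p$ for $\{p=0\}$, and the term $p\cdot y^2-1$ with a new variable $y$ for $\{p>0\}$. If $E$ and $E'$ describe two sets and have no auxiliary variable in common, then $E\cdot E'$ describes their union and $E^2+E'^2$ describes their intersection. □

## 4. Combining two graphical models

In this section $\mathcal F$ and $\mathcal G$ are Gaussian graphical models over $A$ and $B$, and $\mathcal M$ is any one of their three combinations. Let $C=A\cap B$ and $H=(A\cup B)\setminus C$. Let $G_H$ be the disjoint union of the subgraphs that the two graphs induce on $A\setminus C$ and on $B\setminus C$.

We describe a distribution with concentration matrix $K=\Sigma^{-1}$ by the triple

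$$(\Theta,\Gamma,M)=\big(K_{HH},\,K_{HC},\,(\Sigma_C)^{-1}\big).$$

Then $K_{CC}=M+\Gamma^\top\Theta^{-1}\Gamma$ and

$$Y_H=-\Theta^{-1}\Gamma\,Y_C+\varepsilon,\tag{4.1}$$

where $\varepsilon\sim N(0,\Theta^{-1})$ is independent of $Y_C\sim N(0,M^{-1})$.

**Proposition 4.1.** *The combination $\mathcal M$ has the following properties.*

(i) *Every member has $\Theta\in S^+(G_H)$, and $(\Theta,0,I)\in\mathcal M$ for every such $\Theta$.*

(ii) *Let $(\Theta,\Gamma,M)\in\mathcal M$ and let $\Delta$ be a diagonal matrix on $C$, possibly singular. If $M'$ is positive definite and agrees with $\Delta M\Delta$ off the diagonal, then $(\Theta,\Gamma\Delta,M')\in\mathcal M$.*

*Proof.* Describe members of $\mathcal F$ and $\mathcal G$ by triples in the same way. For $\langle f,m,g\rangle$, the matrix $\Theta$ is the direct sum of those of $f$ and $g$, the matrix $\Gamma$ is obtained by stacking those of $f$ and $g$, and $M$ is the concentration matrix of $m$. This gives (i).

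Apply the modification in (ii) to a member of $\mathcal F$ or $\mathcal G$. The new block $K_{CC}$ agrees with $\Delta K_{CC}\Delta$ off the diagonal. Thus no zero of $K$ is lost, and the distribution stays in its model. A suitable $M'$ always exists, because its diagonal may be taken large.

Now take $\langle f,m,g\rangle\in\mathcal M$, with $m=h_C$ for some $h\in\mathcal F\cup\mathcal G$. Modify $f$, $g$ and $h$ with the same $\Delta$. Use the given $M'$ for those whose marginal on $C$ is $m$, and any suitable matrix for the others. The relevant condition in Definition 3.1 is preserved, and the combined distribution is $(\Theta,\Gamma\Delta,M')$. □

**Theorem 4.1.** *In the lower, upper or super Markov combination of two Gaussian graphical models, the correlation of two given distinct variables ranges over either $\{0\}$ or $(-1,1)$. Thus every bivariate marginal family is graphical.*

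*Proof.* Taking $\Delta=tI$ and $M'=t^2M+(1-t^2)I$ for $0\le t\le1$ joins any member of $\mathcal M$ to $(\Theta,0,I)$. Since $S^+(G_H)$ is convex, $\mathcal M$ is path connected. The range of $\rho_{ab}$ is therefore an interval, and it is symmetric by (E2). Suppose that $\rho_{ab}\ne0$ for some member. It suffices to find members with $|\rho_{ab}|$ arbitrarily close to one.

Using (4.1), write $Y_a=\alpha^\top Y_C+\varepsilon_a$ and $Y_b=\beta^\top Y_C+\varepsilon_b$. If $a\in C$, then $\alpha$ is a coordinate vector and $\varepsilon_a=0$, and likewise for $b$.

If $\operatorname{Cov}(\varepsilon_a,\varepsilon_b)\neq0$, then $a$ and $b$ lie in $H$ and are joined by a path in $G_H$. By Proposition 4.1(i), $\mathcal M$ contains every Gaussian Markov chain along this path, with the other variables independent. These chains have correlations arbitrarily close to one.

Otherwise $\alpha^\top M^{-1}\beta\ne0$. The graph of the non-zero entries of $M$ then contains a path from the support of $\alpha$ to the support of $\beta$. Choose a shortest one, $\pi=(c_0,\dots,c_k)$ with $k\geq0$. It has no chords, and it meets the two supports only in $c_0$ and $c_k$ respectively. Thus $M_\pi$ is an irreducible tridiagonal matrix. Changes of sign make its entries next to the diagonal negative. By the Perron–Frobenius theorem, its least eigenvalue $\mu$ is therefore simple, with a unit eigenvector $v$ that has no zero entry.

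Apply Proposition 4.1(ii) with $\Delta$ the diagonal indicator matrix of $\pi$ and

$$M'=\big(M_\pi-(\mu-\eta)I\big)\oplus I,\qquad\eta>0.$$

In the resulting distribution, $Y_a=\alpha_{c_0}Y_{c_0}+\varepsilon_a$ and $Y_b=\beta_{c_k}Y_{c_k}+\varepsilon_b$, and the law of $\varepsilon$ is unchanged. As $\eta\to0$ we have $\eta\operatorname{Cov}(Y_\pi)\to vv^\top$. Hence $\eta$ times the covariance matrix of $(Y_a,Y_b)$ tends to a matrix of rank one with positive diagonal, and $|\rho_{ab}|\to1$. □

The theorem also covers marginalization before combining. The discarded variables of each model can be renamed so that they do not occur in the other, and then be discarded afterwards.

## 5. Combining three graphical models

Let $A$ and $B$ now be disjoint, and let $\mathcal F$, $\mathcal G$ and $\mathcal H$ be families over $A$, $A\cup B$ and $B$. By (3.1), both bracketings of their lower combination give

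$$\mathcal F\,\underline\star\,\mathcal G\,\underline\star\,\mathcal H=\{\Sigma\in\mathcal G:\Sigma_A\in\mathcal F,\ \Sigma_B\in\mathcal H\}.\tag{5.1}$$

**Theorem 5.1.** *Let $D$ be a finite non-empty set and let $\mathcal S\subseteq\mathcal P(D)$. The following are equivalent:*

(i) *$\mathcal S$ is eligible.*

(ii) *$\mathcal S$ is obtained from Gaussian graphical models by finitely many marginalizations and lower, upper or super Markov combinations.*

(iii) *There are disjoint finite sets $A\supseteq D$ and $B$, and Gaussian graphical models $\mathcal F$, $\mathcal G$ and $\mathcal H$ over $A$, $A\cup B$ and $B$, such that*

$$\mathcal S=(\mathcal F\,\underline\star\,\mathcal G\,\underline\star\,\mathcal H)^{\downarrow D}.$$

*In (iii), the graph of $\mathcal F$ may be taken to be one clique together with isolated vertices, and the graph of $\mathcal H$ may be taken to have no edges.*

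The implication (iii) ⇒ (ii) is trivial, and (ii) ⇒ (i) is Proposition 3.1. We prove (i) ⇒ (iii) in two stages. First we express membership of $\mathcal S$ by orthogonality relations among vectors, some of whose entries are required to be non-zero. Then we construct graphs that enforce these requirements whenever $\Sigma_D$ is not diagonal.

### 5.1. Orthogonality systems

**Definition 5.1.** An *orthogonality system* over $D$ consists of

- a finite set $Q$ of further coordinates, disjoint from $D$;
- a finite set $L$ of labels, each $\ell\in L$ having a *permitted support* $P_\ell\subseteq D\cup Q$ with $|P_\ell\cap D|\le1$;
- a set $N$ of *marks*, which are pairs $(\ell,q)$ with $q\in P_\ell\cap Q$;
- a set $O$ of unordered pairs of distinct labels.

A *solution at* $\Omega\in\mathcal P(D)$ is a collection of vectors $u_\ell\in\mathbb R^{D\cup Q}$, with $u_\ell$ vanishing outside $P_\ell$, such that

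$$u_\ell(q)\ne0\ \text{ for }(\ell,q)\in N,\qquad u_\ell^\top(\Omega\oplus I)\,u_{\ell'}=0\ \text{ for }\{\ell,\ell'\}\in O.$$

The arithmetic in the next proof is a coordinate version of the classical von Staudt constructions; compare [2, Section 3].

**Proposition 5.1.** *If $\mathcal S\subseteq\mathcal P(D)$ satisfies (E1) and (E2), there is an orthogonality system that has a solution at $\Omega$ if and only if $\Omega\in\mathcal S$.*

*Proof.* Write $\mathcal S$ in the form (3.2). Introduce a variable for each subterm, and copies of variables where needed. This gives a finite system of equations in variables $x_a$, $a\in Z$, with $Z\supseteq D\times D$, whose solution set projects onto $\mathcal S$. Each equation can be taken to have one of the forms

$$x_a=1,\qquad x_a=x_b,\qquad x_c=x_a+x_b,\qquad x_c=x_ax_b,\tag{5.2}$$

with $a,b,c$ distinct. For instance, $x_a=0$ is expressed by $x_c=x_a+x_b$ and $x_b=x_c$, with new $b$ and $c$.

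Let $Q$ be the disjoint union of $\{0\}$, $Z$ and a copy $\hat D=\{\hat d:d\in D\}$ of $D$. We call each vector either a *point* or a *hyperplane*, and every pair in $O$ will contain one of each kind. Below, "support" means permitted support.

*The frame.* Introduce a point $e$ with support $Q$ and all these entries marked. In any solution, and for any $q\in Q$, we may divide the $q$-th entry of every point by $e(q)$ and multiply that of every hyperplane by $e(q)$. We can therefore assume that $e(q)=1$ for all $q\in Q$. Introduce also a point $z$ with support $\{0\}\cup Z$ and entry $0$ marked, and put $x_a=z(a)/z(0)$.

To *tie* two points $p,p'$ on an ordered pair $(a,b)$ of distinct elements of $Q$, add a hyperplane with support $\{a,b\}$ and entry $b$ marked, and require it to be orthogonal to both points. Such a hyperplane exists exactly when

$$p(b)=\lambda p(a)\quad\text{and}\quad p'(b)=\lambda p'(a)\quad\text{for some }\lambda\in\mathbb R.$$

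In particular, tying $p$ to $e$ imposes $p(a)=p(b)$. Applied to $z$, this gives the first two types of equation in (5.2).

*Addition.* Introduce points $p,p'$ with supports $\{a,c\}$ and $\{b,c\}$, each with entry $c$ marked. Impose $p(a)=p(c)$ and $p'(b)=p'(c)$. Add a hyperplane with support $\{a,b,c\}$ and entry $c$ marked, orthogonal to $p$, $p'$ and $z$. It must be a non-zero multiple of $(1,1,-1)$. These vectors therefore exist exactly when $x_c=x_a+x_b$.

*Multiplication.* Introduce a point $p$ with support $\{0,a,b,c\}$ and entry $0$ marked. Impose $p(0)=p(a)$ and $p(b)=p(c)$, and tie $p$ to $z$ on $(0,b)$. This says that $p$ is a non-zero multiple of $(1,1,x_b,x_b)$. Now tie $p$ to $z$ on $(a,c)$. This is possible exactly when $x_c=x_ax_b$.

The system so far says precisely that $x$ solves the equations (5.2). Hence the possible values of $X=(x_{dd'})_{d,d'\in D}$ are the members of $\mathcal S$.

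*Comparison with $\Omega$.* For each $d'\in D$, introduce a point $p_{d'}$ with support $\{d',0\}\cup\hat D\cup(D\times\{d'\})$ and entry $0$ marked. For every $d\in D$, tie it to $z$ on $(0,(d,d'))$ and to $e$ on $(\hat d,(d,d'))$. Thus $p_{d'}(\hat d)=p_{d'}(0)\,x_{dd'}$.

For each $d\in D$, introduce a hyperplane $h_d$ with support $\{d,\hat d\}$ and entry $\hat d$ marked, orthogonal to all the points $p_{d'}$. These last conditions read

$$x_{dd'}=\alpha_d\,\Omega_{dd'}\,\beta_{d'}\quad(d,d'\in D),\qquad\text{where}\quad\alpha_d=-\frac{h_d(d)}{h_d(\hat d)},\quad\beta_{d'}=\frac{p_{d'}(d')}{p_{d'}(0)}.\tag{5.3}$$

If $\Omega\in\mathcal S$, we obtain a solution by taking $X=\Omega$ and all $\alpha_d=\beta_d=1$.

Conversely, in any solution both $X$ and $\Omega$ are symmetric and positive definite. So (5.3) gives $\alpha_d\beta_d>0$ for all $d$, and $\alpha_d\beta_{d'}=\alpha_{d'}\beta_d$ whenever $\Omega_{dd'}\ne0$. Put $\delta_d=\operatorname{sign}(\alpha_d)\sqrt{\alpha_d\beta_d}$. When $\Omega_{dd'}\neq0$, the numbers $\alpha_d\beta_{d'}$ and $\delta_d\delta_{d'}$ have the same square and the same sign. Hence $X=\Delta\Omega\Delta$ with $\Delta=\operatorname{diag}(\delta_d)$. Since $X\in\mathcal S$, condition (E2) gives $\Omega\in\mathcal S$. □

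### 5.2. Construction of the graphs

Fix an eligible family $\mathcal S$ and a system as in Proposition 5.1. Let $n=|Q|+|N|+1$.

We begin with an auxiliary graph $T$. For each $d\in D$, take a path with $n$ edges from $d$ to a new vertex $d^\circ$, the paths being disjoint. Join all the vertices $d^\circ$ to each other. Let $J\supseteq D$ be the vertex set of $T$.

The set $B$ has two kinds of element.

- There is a *link* for each edge of $T$. On the path starting at $d$, the link of the first edge is called $k_*^d$. The other $n-1$ links on this path are called $k_v^d$, for $v\in Q\cup N$.
- There is a copy $\ell^d$ of each label $\ell\in L$, for each $d\in D$.

Call the pairs $\{k_*^d,k_v^d\}$, and the pairs $\{\ell^d,\ell'^d\}$ with $\{\ell,\ell'\}\in O$, *critical*.

The set $A$ consists of

- the vertices in $J$;
- a vertex $v^d$ for each $v\in Q\cup N$ and $d\in D$;
- a *slack vertex* for each non-critical pair of distinct elements of $B$.

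We now define a graph $G$ on $A\cup B$. It has no edges within $B$. Its edges between $B$ and $A$ are the following.

1. Each link is adjacent to the two ends of its edge in $T$.
2. Both $k_*^d$ and $k_v^d$ are adjacent to $v^d$, for each $v\in Q\cup N$.
3. The vertex $\ell^d$ is adjacent to the element of $P_\ell\cap D$, if there is one. It is also adjacent to $q^d$ for each $q\in P_\ell\cap Q$, and to $\nu^d$ for each mark $\nu$ with label $\ell$.
4. Each slack vertex is adjacent to the two members of its pair.

Within $A$, all pairs are adjacent except

- the pairs contained in $J$;
- the pairs $\{q^d,\nu^d\}$, where $\nu=(\ell,q)\in N$ and $d\in D$.

Let $\mathcal G=\mathcal N(G)$. Let $\mathcal F$ be the graphical model over $A$ in which $J$ is a clique and all other vertices are isolated. Let $\mathcal H$ be the model of complete independence over $B$. Write $\mathcal M$ for their combination (5.1).

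For a member of $\mathcal M$, the block $K_{BB}$ of the concentration matrix is diagonal. Rescaling the variables outside $J$ preserves $\mathcal M$ and does not change $\Sigma_D$. We may thus assume that $K_{BB}=I$ and $\Sigma_A=\Phi:=\Psi\oplus I$, with $\Psi\in\mathcal P(J)$. Putting $\Lambda=-K_{BA}$, we get

$$K=\begin{pmatrix}\Phi^{-1}+\Lambda^\top\Lambda&-\Lambda^\top\\-\Lambda&I\end{pmatrix},\qquad\Sigma_B=I+\Lambda\Phi\Lambda^\top.$$

Conversely, every $\Psi\in\mathcal P(J)$ and every real matrix $\Lambda$ define a regular Gaussian distribution in this way. It lies in $\mathcal M$ if and only if $\Lambda$ vanishes outside the edges 1–4 and

$$(\Phi^{-1}+\Lambda^\top\Lambda)_{aa'}=0\quad\text{for distinct non-adjacent }a,a'\in A,\tag{5.4}$$

$$(\Lambda\Phi\Lambda^\top)_{bb'}=0\quad\text{for distinct }b,b'\in B.\tag{5.5}$$

We write these conditions out. Put $\Omega=\Psi_D$. For a link $k$, let $\lambda_k\in\mathbb R^J$ be the part of row $k$ of $\Lambda$ that lies in $J$. For a label $\ell$, let $u_\ell^d\in\mathbb R^{D\cup Q}$ consist of the entries of row $\ell^d$ in the columns $D$ and $q^d$, $q\in Q$.

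Only links have two neighbours in $J$ among the elements of $B$. For $\nu=(\ell,q)$, the common neighbours of $q^d$ and $\nu^d$ in $B$ are $k_*^d$ and $\ell^d$. Hence (5.4) is equivalent to the two conditions

$$\Psi^{-1}+\sum_{\text{links }k}\lambda_k\lambda_k^\top\ \text{ is diagonal},\tag{5.6}$$

$$\Lambda(k_*^d,q^d)\,\Lambda(k_*^d,\nu^d)+u_\ell^d(q)\,\Lambda(\ell^d,\nu^d)=0\qquad(\nu=(\ell,q)\in N,\ d\in D).\tag{5.7}$$

The members of a critical pair have no common slack neighbour, and each $\nu^d$ is adjacent to only one copy of a label. Hence, for the critical pairs, (5.5) becomes

$$\lambda_{k_*^d}^\top\Psi\,\lambda_{k_v^d}+\Lambda(k_*^d,v^d)\,\Lambda(k_v^d,v^d)=0\qquad(v\in Q\cup N,\ d\in D),\tag{5.8}$$

$$(u_\ell^d)^\top(\Omega\oplus I)\,u_{\ell'}^d=0\qquad(\{\ell,\ell'\}\in O,\ d\in D).\tag{5.9}$$

**Proposition 5.2.** $\mathcal M^{\downarrow D}\subseteq\mathcal S$.

*Proof.* Take a member of $\mathcal M$, normalized as above. If $\Omega$ is diagonal, it lies in $\mathcal S$. Otherwise, fix $d\ne d'$ with $\Omega_{dd'}\ne0$.

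Define an auxiliary Gaussian vector $\tilde Y$, indexed by $J$ and the links, by

$$\tilde Y_J\sim N(0,\Psi),\qquad\tilde Y_k=\lambda_k^\top\tilde Y_J+\varepsilon_k,$$

with independent standard normal errors. The $J$-block of its concentration matrix is the matrix in (5.6). The block of the links is the identity, and the remaining entries are those of the vectors $-\lambda_k$. So $\tilde Y$ belongs to the graphical model of the graph obtained from $T$ by subdividing each edge with its link.

In that graph $k_*^d$ separates $d$ from $d'$, and each $k_v^d$ separates $k_*^d$ from $d'$. By (2.1), the correlations of $\tilde Y$ satisfy

$$0\ne\tilde\rho(d,d')=\tilde\rho(d,k_*^d)\;\tilde\rho(k_*^d,k_v^d)\;\tilde\rho(k_v^d,d').$$

The first summand in (5.8) is the covariance of $\tilde Y_{k_*^d}$ and $\tilde Y_{k_v^d}$, so it is non-zero. It follows that $\Lambda(k_*^d,v^d)\neq0$ for every $v\in Q\cup N$.

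Now (5.7) shows that $u_\ell^d(q)\ne0$ for every mark $(\ell,q)$. Together with (5.9), this says that $(u_\ell^d)_{\ell\in L}$ solves the orthogonality system at $\Omega$. Therefore $\Omega\in\mathcal S$. □

**Proposition 5.3.** $\mathcal S\subseteq\mathcal M^{\downarrow D}$.

*Proof.* Let $\Omega\in\mathcal S$, and let $(u_\ell)$ be a solution at $\Omega$. Choose $\eta>0$ such that $\Omega-n\eta I$ is positive definite, and give the variables $(Y_{d^\circ})_{d\in D}$ this covariance matrix. Along each path from $d^\circ$ to $d$, obtain each variable from the preceding one by adding independent noise of variance $\eta$. The resulting covariance matrix $\Psi$ satisfies $\Psi_D=\Omega$ and $\Psi^{-1}\in S^+(T)$.

For the link $k$ of an edge $jj'$, put $\Lambda(k,j)=1$ and $\Lambda(k,j')=-(\Psi^{-1})_{jj'}$. This gives (5.6). For every $d\in D$, $v\in Q\cup N$, $\ell\in L$ and $\nu=(\ell,q)\in N$, put

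$$\Lambda(k_*^d,v^d)=1,\qquad\Lambda(k_v^d,v^d)=-\lambda_{k_*^d}^\top\Psi\,\lambda_{k_v^d},\qquad u_\ell^d=u_\ell,\qquad\Lambda(\ell^d,\nu^d)=-\frac1{u_\ell(q)}.$$

Then (5.7), (5.8) and (5.9) hold.

It remains to satisfy (5.5) for each non-critical pair $\{b,b'\}$. Its slack vertex $s$ contributes the summand $\Lambda(b,s)\Lambda(b',s)$ to that equation, and contributes to no other equation in (5.4) or (5.5). Put $\Lambda(b,s)=1$ and choose $\Lambda(b',s)$ to cancel the other summands. We obtain a member of $\mathcal M$ with $\Sigma_D=\Omega$. □

Propositions 5.2 and 5.3 complete the proof of Theorem 5.1.

The construction does not use the requirement that each auxiliary variable in (3.2) occurs only once. Given any term $E$ that describes $\mathcal S$ as in (3.2), it produces the three graphs in time polynomial in $|D|$ and the length of $E$.

### 5.3. Consequences

The first consequence should be compared with Theorem 4.1.

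**Corollary 5.1.** *A set $R\subseteq(-1,1)$ is the range of a correlation in a lower Markov combination of three Gaussian graphical models if and only if it contains $0$, satisfies $R=-R$, and is a finite union of algebraic points and intervals with algebraic endpoints. In particular, three models cannot be replaced by two in Theorem 5.1, whichever combination is used.*

*Proof.* The conditions on $R$ say exactly that the bivariate family $\{\Sigma:\rho_{12}\in R\}$ is eligible. Apply Theorems 5.1 and 4.1. □

**Example 5.1.** [Numerical constraints] Three graphs can impose precisely the constraint $|\rho_{12}|\le1/2$, or precisely $|\rho_{12}|\neq1/2$, or precisely $\rho_{12}\in\{0,\pm\theta\}$ for any algebraic number $\theta\in(0,1)$. On more variables, they can impose precisely that all correlations have the same absolute value, or that the correlation matrix has condition number at most ten. □

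The lower combination cannot be omitted from Theorem 5.1(ii). An upper or super combination of connected eligible families is a union of continuous images of connected sets, all containing the identity matrix, and is therefore connected. Marginalization also preserves connectedness. These operations alone cannot produce Example 2.3.

**Corollary 5.2.** *The marginals of families of centred regular Gaussian distributions defined by conditional independence statements alone are exactly the eligible families.*

*Proof.* Each statement is the vanishing of an almost-principal minor of $\Sigma$, so such families and their marginals are eligible. Conversely, the combination (5.1) of three graphical models is defined by conditional independence statements. □

The family $\mathcal M$ of Section 5.2 is defined by zeros in $\Sigma$ and in $\Sigma^{-1}$, so it is double Markovian in the sense of [4]. For Example 2.3 its correlation matrices form a disconnected set, contrary to Conjecture 4.5 in the arXiv version of [4].

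Recall that $\exists\mathbb R$ is the class of decision problems reducible in polynomial time to the existential theory of the reals. Deciding whether an integer polynomial of degree at most four has a real zero is complete for this class [16, Proposition 2.1]. The next result shows that the hardness of Gaussian conditional independence implication [2] persists when the premises are three graphs and the conclusion is one marginal independence.

**Corollary 5.3.** *Given three graphs defining a combination (5.1) and two vertices, it is $\exists\mathbb R$-complete to decide whether the two variables are correlated in some member of the combination.*

*Proof.* The question is expressed by an existential sentence of polynomial length in the entries of $\Sigma$, a Cholesky factor of $\Sigma$, and the inverses of $\Sigma$, $\Sigma_A$ and $\Sigma_B$. For hardness, take an integer polynomial $p$ of degree at most four. The family

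$$\{\Omega\in\mathcal P(\{1,2\}):\Omega_{12}\,p(y)=0\text{ for some real }y\}$$

is eligible and is described by a term of polynomial length. It contains a non-diagonal matrix exactly when $p$ has a real zero. Apply the construction to this family. □

## 6. Repeated combination on few variables

Theorem 5.1 uses two combinations and a number of auxiliary variables that depends on $\mathcal S$. The numbers of combinations and of auxiliary variables cannot both be bounded, since there are infinitely many eligible bivariate families. We now show that the second can be bounded instead of the first. The idea of discarding a variable and then reusing it is standard in finite-variable logic [9].

**Theorem 6.1.** *There is an absolute constant $n_0$ with the following property. If $\mathcal S$ is an eligible family over $D$, and $W\supseteq D$ has $|D|+n_0$ elements, then $\mathcal S$ is obtained from the saturated families $\mathcal P(A)$, $A\subseteq W$, by finitely many lower Markov combinations and marginalizations.*

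*Proof.* We may assume $|D|\ge2$. Call a family *available* if it can be obtained as stated. By (3.1), available families over the same set can be intersected. Also, an available family $\mathcal F$ over $A\subseteq U\subseteq W$ can be *lifted* to

$$\mathcal P(U)\,\underline\star\,\mathcal F=\{\Sigma\in\mathcal P(U):\Sigma_A\in\mathcal F\}.$$

Every graphical model over $V\subseteq W$ is available. Indeed, it is the intersection of $\mathcal P(V)$ with the families $\mathcal P(V\setminus\{a\})\,\underline\star\,\mathcal P(V\setminus\{b\})$ for its non-edges $ab$. By Theorem 5.1, any fixed eligible family is therefore available if $W$ has enough spare variables. We reduce the problem to a finite list of such families, independent of $D$ and $\mathcal S$.

*Storing numbers.* Let $U$ consist of $D$, a variable $w$, and three disjoint triples $(a_r,b_r,c_r)$, $r=1,2,3$, of further variables. Whenever the denominators are non-zero, put

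$$x_{kl}=\frac{\Sigma_{kl}\Sigma_{ww}}{\Sigma_{kw}\Sigma_{lw}}\quad(k,l\in D),\qquad t_r=\frac{\Sigma_{a_rb_r}\Sigma_{c_rc_r}}{\Sigma_{a_rc_r}\Sigma_{b_rc_r}}.$$

These quantities are invariant under rescaling. When $X=(x_{kl})$ is defined, it equals $\Delta\Sigma_D\Delta$ for an invertible diagonal $\Delta$. So $X\in\mathcal S$ if and only if $\Sigma_D\in\mathcal S$.

Every $\Sigma_D$ has an extension in which $X$ is defined: take all $\Sigma_{kw}=1$ and $\Sigma_{ww}$ large. Likewise, $t_r$ can take any real value $t$: take $\Sigma_{c_rc_r}=\Sigma_{a_rc_r}=\Sigma_{b_rc_r}=1$, $\Sigma_{a_rb_r}=t$, and the other two variances large.

*Basic conditions.* Fix distinct $i,j\in D$. For a condition $\varphi$ on $(X,t_1,t_2,t_3)$, define

$$[\varphi]=\{\Sigma\in\mathcal P(U):\ \Sigma_{ij}=0,\ \text{ or }X,t_1,t_2,t_3\text{ are all defined and satisfy }\varphi\}.$$

The *basic* conditions are "true" and

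$$t_r=0,\quad t_r=1,\quad t_r=x_{kl},\quad t_r=t_s-t_u,\quad t_r=t_st_u,\quad t_r=t_s^2,$$

where $\{r,s,u\}=\{1,2,3\}$. For basic $\varphi$, the family $[\varphi]$ is an intersection of lifts of families of the following three kinds:

- $\Sigma_{ij}=0$, or $\Sigma_{kw}\ne0$;
- $\Sigma_{ij}=0$, or $t_r$ is defined;
- $\Sigma_{ij}=0$, or the quantities occurring in $\varphi$ are defined and satisfy $\varphi$.

Each of these involves at most eleven variables. Each is eligible, with (E3) supplied by the alternative $\Sigma_{ij}=0$. Up to renaming the variables, they belong to one finite list that does not depend on $D$ or $\mathcal S$.

Let $n_0$ be ten plus the largest number of auxiliary variables that Theorem 5.1 uses for a family in this list. Then we can take $U\subseteq W$, and $[\varphi]$ is available for every basic $\varphi$.

*Compound conditions.* We have $[\varphi\wedge\psi]=[\varphi]\cap[\psi]$. The family $[\exists t_r\,\varphi]$ is obtained from $[\varphi]$ by marginalizing out the $r$-th triple, lifting back to $U$, and intersecting with $[\text{true}]$. This holds because the $r$-th triple can be replaced by an independent triple with any prescribed value of $t_r$, leaving the other quantities unchanged.

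Let $E(X,y)$ be a term in which each component of $y$ occurs once. Let $\varphi_{E,r}$ be the condition that $t_r=E(X,y)$ for some $y$. We show by induction on $E$ that $[\varphi_{E,r}]$ is available for each $r$. If $E$ is $1$, some $x_{kl}$, or a component of $y$, the condition is basic. If $E=E'-E''$, the two subterms share no component of $y$, and so

$$\varphi_{E,r}\iff\exists t_s\,\exists t_u\,\big(\varphi_{E',s}\wedge\varphi_{E'',u}\wedge t_r=t_s-t_u\big).$$

Products and squares are treated in the same way.

Finally, choose $E$ for $\mathcal S$ by Proposition 3.2. Then $[X\in\mathcal S]=[\exists t_1(\varphi_{E,1}\wedge t_1=0)]$ is available. Its marginal over $D$ is

$$\mathcal S\cup\{\Omega\in\mathcal P(D):\Omega_{ij}=0\}.$$

Intersecting these families over all $i\neq j$ gives $\mathcal S$ together with the positive diagonal matrices, which already belong to $\mathcal S$. □

Massa and Lauritzen showed that repeatedly replacing two families by the marginals of their lower or upper combination stabilizes after at most two rounds [13, Proposition 4.13]. Theorem 6.1 shows how much changes when arbitrary sequences of operations are allowed. The saturated models on the subsets of one fixed finite set then generate every eligible bivariate family.

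## 7. Conclusion

We have characterized the centred regular Gaussian families that arise from graphical models by Markov combination and marginalization. Apart from being semialgebraic over the rationals, invariant under rescaling and compatible with complete independence, they are unrestricted. Two lower combinations followed by one marginalization produce all of them, so further studies and the upper and super combinations add no new marginal families. Any more restrictive description of the constraints induced by three or more studies must therefore make assumptions on the graphs or on their overlaps, such as the collapsibility assumption of [13].

Several questions remain open. Theorem 4.1 describes the marginals of a combination of two models only in the bivariate case. In Theorem 5.1 the outer graphs are decomposable, and we do not know whether the middle one can be decomposable too, or whether both outer graphs can be without edges. The constant in Theorem 6.1 is large as constructed, and its least value is unknown.
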